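# Cross-Validation and Bagged Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation with $k$ folds reduces the variance of a holdout estimate by a factor of about $k$ when the learning algorithm is sufficiently stable. Bagging is the usual remedy for instability, and Kale, Kumar, and Vassilvitskii asked for an analysis that covers it. We determine how much variance reduction bagging can guarantee in binary classification when nothing is assumed about the base learner or the distribution. Consider a majority vote over $B$ bags, redrawn for each fold, each containing a fraction $q$ of the training examples. On $m$ examples, the worst-case variance of the cross-validation generalization error under the $\{0,1\}$ loss is $\Theta((1+V)/m)$, for an explicit $V=V(k,B,q)$. The upper bound holds at every sample size. The lower bound holds for all $k$, $B$, and $q$ once the folds are large enough.

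For the bootstrap, $V$ has order $\sqrt B$ up to $B=k$, and then order $\sqrt k\,\ln(eB/k)$ until it reaches order $k$. Enlarging the ensemble therefore weakens the guarantee, and eventually only a constant-factor gain over the holdout remains. The proof uses a form of the Gotsman–Linial bound for soft thresholds of functions with geometrically decaying spectrum.

**Keywords:** cross-validation, bagging, stability, lower bounds.

## 1 Introduction

The reason to cross-validate, rather than hold out one test set, is that an average of $k$ error estimates ought to fluctuate less than one of them. The estimates are dependent, however, because each test fold is training data for the other classifiers. How much is gained depends on the learning algorithm.

Blum, Kalai, and Langford [4] proved that the variance never increases. Kale, Kumar, and Vassilvitskii [10] introduced mean-square stability to quantify the gain. For noisy labels they gave a variance ratio of $(1+o(1))/k$ for uniformly stable algorithms, and of $O(1/\sqrt k)$ for less stable ones such as nearest-neighbor rules. Their paper ends by asking for an extension to bagging [5], which is designed for algorithms that are not stable at all.

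One might hope that bagging restores the factor $k$ for every base learner. For a majority vote, two effects compete. Resampling smooths the dependence of the vote share on the data. The majority then applies a threshold to that share, and the threshold sharpens as voters are added. We determine the net effect up to absolute constants.

### 1.1 Stability and bagging

Kumar, Lokshtanov, Vassilvitskii, and Vattani [11] bounded the covariance between folds by $O(\gamma)$, where $\gamma$ is the *loss stability*, which is at most the mean-square stability. Bayle, Bayle, Janson, and Mackey [2] derived central limit theorems from the same quantity.

Without stability the gain can be small. Nachum, Urbanke, and Weinberger [12] showed that predicting the majority label can give variance of order $\sqrt k/m$, and that other algorithms give order $k/m$. Pintelas [16] found the exact worst case over symmetric algorithms. These examples are not bagged.

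Elisseeff, Evgeniou, and Pontil [9] analyzed the bagging of base learners that are already stable. Soloff, Barber, and Willett [17] removed that assumption (see also [1]). In our notation, they show that one example changes the expected vote share by $O(\lambda/m)$ in mean square, where $\lambda=q/(1-q)$. The expected outcome of a vote is a $\sqrt B$-Lipschitz function of that share. Together with [11], this bounds the cross-validation variance by $O(\min\{1+\lambda B,k\}/m)$. This is the best earlier bound we know. For the bootstrap, it gives no gain in order once $B$ reaches $k$.

### 1.2 Contributions

Write $\ln_+t=\max\{0,\ln t\}$, and define

$$
V:=\min\left\{\frac{\sqrt{qB}}{1-q},\;\; \sqrt{\frac{k}{1-q}}\left(1+\frac{\ln_+(\lambda B/k)}{\ln(e/q)}\right),\;\; k\right\}. \tag{1}
$$

We consider binary classification under the $\{0,1\}$ loss, with bags drawn independently for each fold. For every base learner, distribution, and sample size, the variance is $O((1+V)/m)$ (Theorem 3). For every $k$, $B$, and $q\in(0,1)$, we construct a deterministic symmetric base learner for which the variance is $\Omega((1+V)/m)$ at all large sample sizes (Theorem 4). Both results cover sampling with and without replacement.

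The third term of (1) is the holdout bound, and the first comes from a short integration by parts. Most of the work concerns the middle term, which the bound through loss stability cannot give. Its proof starts from the recently established Gotsman–Linial bound for polynomial threshold functions [14]. Approximating the vote share by a polynomial would leave $\ln(Bk)$ where the truth for the bootstrap is $\ln(eB/k)$. Theorem 2 removes this loss. The matching example is an ensemble whose prediction jumps across many families of hyperplanes in the space of sample means, with each family adding equally to the variance.

## 2 Preliminaries

Labels lie in $\{-1,1\}$ and $\ell$ is the $\{0,1\}$ loss. We set $\operatorname{sgn}(0)=1$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Cross-validation.** We follow the notation of [10]. A sample $U$ of $m=nk$ i.i.d. examples is divided into $k\ge2$ folds $T_1,\dots,T_k$ of size $n$. Put $K=k-1$ and $N=Kn$. The classifier $h_i$ is trained on the $N$ examples outside $T_i$. It has error $\ell_{h_i}(T_i)$ on $T_i$ and true error rate $\bar\ell_{h_i}$. The generalization errors are

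$$
\mathtt{gen}_i=\ell_{h_i}(T_i)-\bar\ell_{h_i},\qquad \mathtt{gen}_{\mathtt{cv}}=\frac1k\sum_i\mathtt{gen}_i .
$$

They have mean zero, and $\mathbf{var}[\mathtt{gen}_1]\le 1/(4n)$.

**Bagging.** We allow a general way of drawing bags.

**Definition 1 (Resampling scheme).** *A resampling scheme is a distribution on finite sequences of indices from $[N]$ that is invariant under permutations of $[N]$. Let $J$ be the set of indices that occur in the sequence. The scheme has* rate $q\in(0,1)$ *if $\Pr[A\subseteq J]\le q^{|A|}$ for all $A\subseteq[N]$.*

Drawing $s<N$ indices without replacement has rate $s/N$. Drawing $s$ indices with replacement has rate $1-(1-1/N)^s$, because occupancy indicators are negatively associated [7]. The bootstrap is the case $s=N$, where the rate tends to $1-1/e$.

Given a training set $S$, the bagged classifier draws $B$ independent bags, runs a possibly randomized base learner on each, and predicts by majority. All randomness is independent across bags and across folds. We take $B$ odd. (For even $B$ with fair tie-breaking, the expected prediction equals that for $B-1$.)

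Let $g(S,x)\in[-1,1]$ be the expected vote of one bag at the point $x$. The expected prediction of the ensemble is $\varphi_B(g(S,x))$, where $\varphi_B(t)$ is the expected majority of $B$ independent signs of mean $t$. We extend $\varphi_B$ by constants outside $[-1,1]$.

**Lemma 1.** *The function $\varphi_B$ is odd, nondecreasing, and $\sqrt B$-Lipschitz. For $t\ge0$ it satisfies $\varphi_B(t)\ge\frac13\min\{1,t\sqrt B\}$.*

*Proof.* For $B=2j+1$, differentiating the binomial tail gives $\varphi_B'(t)=B\binom{2j}{j}4^{-j}(1-t^2)^j$ on $(-1,1)$. Now use $(2B)^{-1/2}\le\binom{2j}{j}4^{-j}\le B^{-1/2}$, and $(1-t^2)^j\ge\frac12$ for $t^2\le1/B$. □

**Remark 1.** We evaluate the ensembles that are actually drawn. In [10], a randomized classifier is instead charged its expected loss. That convention replaces $\mathtt{gen}_i$ by $\mathbb E[\mathtt{gen}_i\mid U]$. Since the $\mathtt{gen}_i$ are independent given $U$, it lowers $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]$ by at most $1/(4m)$.

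## 3 Sensitivity of soft thresholds

In this section $\sigma$ is uniform on $\{-1,1\}^K$, for an arbitrary $K\ge1$, and $|\cdot|$ is the Euclidean norm. For a scalar or vector-valued function $f$ with Fourier coefficients $\hat f(A)$, define

$$
\partial_if=\frac{f|_{\sigma_i=1}-f|_{\sigma_i=-1}}2,\qquad \Delta f=\sum_i\sigma_i\partial_if,\qquad \operatorname{Inf}(f)=\sum_i\mathbb E|\partial_if|^2 .
$$

The operator $\Delta$ multiplies $\hat f(A)$ by $|A|$. Hence

$$
\sum_i\mathbb E\langle\partial_if,\partial_ih\rangle=\mathbb E\langle f,\Delta h\rangle. \tag{2}
$$

For $F:\{-1,1\}^K\to\mathbb R^K$, let $\operatorname{div}F=\sum_i\sigma_i\mathbb E_iF_i$, where $\mathbb E_i$ averages over $\sigma_i$. Then

$$
\mathbb E[f\operatorname{div}F]=\sum_i\mathbb E[F_i\,\partial_if],\qquad \mathbb E(\operatorname{div}F)^2\le\mathbb E|F|^2+\operatorname{Inf}(F). \tag{3}
$$

The inequality follows by applying Cauchy–Schwarz to each coefficient $\widehat{\operatorname{div}F}(A)=\sum_{i\in A}\hat F_i(A\setminus\{i\})$.

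We use the following result. Since its source is a preprint, the appendix includes a proof.

**Theorem 1 (Gotsman–Linial bound [14]).** *If $P$ is a polynomial of degree at most $d$ on $\{-1,1\}^K$, then $\operatorname{Inf}(\operatorname{sgn}P)\le8d\sqrt K$.*

Vote shares need not have low degree, but their spectra decay geometrically. For such functions we prove the following.

**Theorem 2.** *Let $0<p\le\frac12$ and $g:\{-1,1\}^K\to\mathbb R$, and put $\Lambda^2=\sum_{A\ne\emptyset}p^{1-|A|}\hat g(A)^2$. If $\varphi:\mathbb R\to[-1,1]$ is nondecreasing and $1$-Lipschitz, then*

$$
\operatorname{Inf}(\varphi\circ g)\le C\min\left\{\Lambda,\ \sqrt K\left(1+\frac{\ln_+(\Lambda/\sqrt K)}{\ln(1/p)}\right)\right\}.
$$

*Proof.* Let $u=(\partial_1g,\dots,\partial_Kg)$. Since $j^3p^{j-1}\le 8$ for integers $j\ge1$, Parseval's identity gives

$$
\|\Delta g\|_2\le3\Lambda,\qquad \operatorname{Inf}(u)\le9\Lambda^2,\qquad\|\Delta u\|_2\le3\Lambda. \tag{4}
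$$

Let $F_i$ be $\partial_ig$ clipped to $[-1,1]$. The number $\partial_i(\varphi\circ g)$ lies between $0$ and $F_i$. By (2),

$$
\operatorname{Inf}(\varphi\circ g)\le\sum_i\mathbb E[\partial_i(\varphi\circ g)\,\partial_ig]=\mathbb E[\varphi(g)\Delta g]\le3\Lambda .
$$

This is the first bound. It implies the second when $a:=\Lambda/\sqrt K\le2$, so assume $a>2$.

Increments of $\varphi$ equal those of $\frac12\int\operatorname{sgn}(\cdot-t)\varphi'(t)\,dt$, and $\frac12\int\varphi'\le1$. Therefore

$$
\operatorname{Inf}(\varphi\circ g)\le\sum_i\mathbb E[F_i\,\partial_i(\varphi\circ g)]\le\sup_t\sum_i\mathbb E[F_i\,\partial_i\operatorname{sgn}(g-t)].
$$

Shifting $g$ changes neither $F$ nor $\Lambda$. It thus suffices to bound

$$
\Gamma:=\sum_i\mathbb E\big[|F_i|\,|\partial_i\operatorname{sgn}g|\big]=\mathbb E[\operatorname{sgn}(g)\operatorname{div}F].
$$

Let $d=\lceil42\ln a/\ln(1/p)\rceil$, and let $P$ be the part of $g$ of degree at most $d$. Then

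$$
\mathbb E(g-P)^2\le p^d\Lambda^2\le a^{-40}K. \tag{5}
$$

We show that $\Gamma\le Cd\sqrt K$.

**Case 1: $K<a^{10}$.** Put $\eta=1/K$. Edges of the cube with $|\partial_ig|\le2\eta$ contribute at most $2$ to $\Gamma$. By (5), edges with $|g-P|>\eta$ at an endpoint contribute at most $2K\cdot a^{-40}K/\eta^2\le2$.

On any remaining edge where $\operatorname{sgn} g$ changes, one endpoint has $|g|>2\eta$. So either $\operatorname{sgn}(P-\eta)$ or $\operatorname{sgn}(P+\eta)$ also changes along that edge. Theorem 1 gives $\Gamma\le16d\sqrt K+4$.

**Case 2: $K\ge a^{10}$.** Here the approximation error may be far larger than the change of $g$ along an edge, so we compare $g$ and $P$ through the divergence. Put $\eta=\sqrt K/a^5\ge1$ and $R=\sqrt K/a$.

If $\operatorname{sgn}g\ne\operatorname{sgn}P$, then $|g|\le|g-P|$, and one of the following events occurs:

$$
E_1=\{|g-P|>\eta\},\qquad E_2=\{|g|\le\eta,\ |F|>R\},\qquad E_3=\{|F|\le R\}.
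$$

By (3) and Theorem 1, $\mathbb E[\operatorname{sgn}(P)\operatorname{div}F]\le8d\sqrt K$. Hence

$$
\Gamma\le8d\sqrt K+2\,\mathbb E\big[|\operatorname{div}F|\mathbf 1_{E_1\cup E_2}\big]+2\,\mathbb E\big[|\operatorname{div}F|\mathbf 1_{E_3}\big]. \tag{6}
$$

The first two events are rare. From (5), $\Pr[E_1]\le a^{-2}$. To handle $E_2$, let $\tilde g$ be $g$ clipped to $[-3\eta,3\eta]$. The product $\partial_i\tilde g\,\partial_ig$ is always nonnegative. Since $\eta\ge1$, it is at least $F_i^2$ wherever $|g|\le\eta$. By (2) and (4),

$$
R^2\Pr[E_2]\le\mathbb E\big[|F|^2\mathbf 1_{|g|\le\eta}\big]\le\mathbb E[\tilde g\,\Delta g]\le9\eta\Lambda ,
$$

so $\Pr[E_2]\le9a^{-2}$.

Clipping is a contraction, so $\operatorname{Inf}(F)\le9a^2K$, and (3) gives $\mathbb E(\operatorname{div}F)^2\le10a^2K$. By Cauchy–Schwarz, the first expectation in (6) is at most $10\sqrt K$.

The event $E_3$ need not be rare, but the divergence is small on it. Let $Z(\sigma)$ be the Euclidean projection of $u(\sigma)$ onto the convex set $[-1,1]^K\cap\{v:|v|\le2R\}$. Since $F$ is the projection of $u$ onto $[-1,1]^K$, we have $Z=F$ wherever $|F|\le2R$.

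Projections onto closed convex sets are firmly nonexpansive, which gives $|\partial_iZ|^2\le\langle\partial_iZ,\partial_iu\rangle$. Therefore

$$
\operatorname{Inf}(Z)\le\mathbb E\langle Z,\Delta u\rangle\le6R\Lambda=6K,
$$

and $\mathbb E(\operatorname{div}Z)^2\le7K$ by (3).

Let $\sigma^{\oplus i}$ be $\sigma$ with coordinate $i$ flipped. For $\sigma\in E_3$,

$$
\operatorname{div}(F-Z)(\sigma)=\sum_i\tfrac12\sigma_i\,(F_i-Z_i)(\sigma^{\oplus i}).
$$

Each term has absolute value at most $1$. It vanishes unless $|F(\sigma^{\oplus i})|>2R$, and in that case $|\partial_iF(\sigma)|\ge R/2$. It follows that

$$
\mathbb E\big[|\operatorname{div}F|\mathbf 1_{E_3}\big]\le\sqrt{7K}+\frac{4\operatorname{Inf}(F)}{R^2}\le\sqrt{7K}+36a^4\le39\sqrt K .
$$

Substituting into (6) gives $\Gamma\le(8d+98)\sqrt K$. □

## 4 Variance reduction via bagging

We first bound the covariance between folds by the effect of replacing an entire fold. This is a version, for folds, of the covariance argument in [11]. Let $D_jf=f-\mathbb E_{T_j}f$. For $S=U\setminus T_1$, define

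$$
I(x)=\sum_{j=2}^k\mathbb E\big[(D_j\,\varphi_B(g(S,x)))^2\big].
$$

**Lemma 2.** $\displaystyle\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\frac1k\mathbf{var}[\mathtt{gen}_1]+\frac{\mathbb E_xI(x)}{4m}.$

*Proof.* Let $e_i=\mathbb E[\mathtt{gen}_i\mid U]$. By symmetry and the independence of the ensembles given $U$,

$$
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\frac1k\mathbf{var}[\mathtt{gen}_1]+\frac Kk\,\mathbb E[e_1e_2].
$$

The $D_j$ are commuting orthogonal projections, and $D_ie_i=e_i$. Hence

$$
\mathbb E[e_1e_2]=\mathbb E[D_2e_1\cdot D_1e_2]\le\mathbb E(D_2e_1)^2.
$$

Given $S$, the variable $D_2e_1$ is the centered average of the $n$ i.i.d. terms $-\frac y2D_2\varphi_B(g(S,x))$ over $(x,y)\in T_1$. So $\mathbb E(D_2e_1)^2\le\mathbb E_xI(x)/(4nK)$. □

Recall the Efron–Stein decomposition $f=\sum_Af_A$ of a function of independent variables [8]. The component $f_A$ depends only on the variables in $A$, and it has mean zero in each of them.

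**Lemma 3.** *Suppose the scheme has rate $q$. Fix $x$, and regard $g(S,x)$ as a function of the $K$ training folds. Then $\sum_Aq^{-|A|}\|g_A\|_2^2\le1$.*

*Proof.* First decompose with respect to the $N$ individual examples. Fix the bag and the seed of the base learner, and let $f$ be the resulting vote as a function of $S$. Then $f_A=0$ unless $A\subseteq J$. Averaging over bags and seeds, Cauchy–Schwarz gives

$$
\|g_A\|_2^2\le\Pr[A\subseteq J]\;\mathbb E\|f_A\|_2^2 .
$$

Since $\sum_A\|f_A\|_2^2=1$, the claim holds for individual examples. The component for a set of folds is the sum of the $g_A$ over those $A$ that meet exactly these folds. Each such $A$ has at least one element per fold, so the claim holds for folds too. □

**Theorem 3.** *For every base learner, every distribution, every $n\ge1$, and every resampling scheme of rate $q$, the bagged classifier satisfies*

$$
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\frac1k\mathbf{var}[\mathtt{gen}_1]+\frac{CV}{m}=O\!\left(\frac{1+V}{m}\right).
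$$

*Proof.* By Lemma 2, it suffices to show that $I(x)\le CV$ for each $x$. The bound $I(x)\le K$ is immediate.

For the other two bounds we pass to a cube by choosing between independent copies of the folds, an idea from the study of halfspaces [15, 3]. When $q$ is near $1$, we also freeze most of the folds. Put

$$
p=\min\{q,\tfrac12\},\qquad r=\min\{1,1/\lambda\},\qquad\text{so that}\quad 1-r+r/p=1/q .
$$

Let $L$ contain each training fold independently with probability $r$. Draw two independent copies of each fold in $L$, and one copy of every other training fold. A vector $\sigma\in\{-1,1\}^L$ selects copies to form a training set $S^\sigma$. Put $G(\sigma)=g(S^\sigma,x)$.

For $j\in L$, the expectation of $(\partial_j(\varphi_B\circ G))^2$ is half the $j$th term of $I(x)$. Thus

$$
I(x)=\frac2r\,\mathbb E\operatorname{Inf}(\varphi_B\circ G). \tag{7}
$$

Fix $L$. The variables $g_{A'}(S^\sigma)$, indexed by $A'$ and by the restriction of $\sigma$ to $A'\cap L$, are orthogonal. So for $A\subseteq L$,

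$$
\mathbb E\big[\hat G(A)^2\mid L\big]=\sum_{A'\supseteq A}2^{-|A'\cap L|}\|g_{A'}\|_2^2 .
$$

Summing over $A$, averaging over $L$, and using Lemma 3, we obtain

$$
\mathbb E\sum_Ap^{-|A|}\hat G(A)^2\le\sum_{A'}\mathbb E\big[p^{-|A'\cap L|}\big]\|g_{A'}\|_2^2=\sum_{A'}q^{-|A'|}\|g_{A'}\|_2^2\le1 .
$$

Apply Theorem 2 in dimension $|L|$ to the function $\sqrt B\,G$, with $\varphi(t)=\varphi_B(t/\sqrt B)$. An empty $L$ contributes nothing. We have $\mathbb E\Lambda\le\sqrt{pB}$ and $\mathbb E\sqrt{|L|}\le\sqrt{rK}$.

The function $(v,\Lambda)\mapsto v\ln(1+\Lambda/v)$ is jointly concave and nondecreasing in each argument. Jensen's inequality and (7) therefore give

$$
I(x)\le C\min\left\{\frac{\sqrt{pB}}r,\ \sqrt{\frac Kr}\left(1+\frac{\ln\big(1+\sqrt{pB/(rK)}\big)}{\ln(1/p)}\right)\right\}.
$$

Finally, $p\le q$, $r\ge1-q$, $k/2\le K\le k$, and $\ln(1/p)\ge\frac13\ln(e/q)$. These yield the first two terms of (1). □

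## 5 A matching lower bound

**Theorem 4.** *Fix $k\ge2$, an odd $B$, and $q\in(0,1)$. There are a distribution and a deterministic symmetric base learner with the following property. For any sequence of resampling schemes with $|J|/N\to q$ in probability, and for all sufficiently large $n$,*

$$
\mathbf{var}[\mathtt{gen}_1]=\frac1{4n}\qquad\text{and}\qquad\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge\frac{c\,(1+V)}m .
$$

### 5.1 The base learner

The construction has two parameters, an integer $d\ge1$ and a number $\lambda_0\in(0,\lambda]$. Put $\theta=\sqrt{\lambda_0/\lambda}$ and $\nu=\min\{1,\sqrt{\lambda_0}\}$.

An example has features $x\in\{-1,1\}^d$ and $\xi\in[0,1)$, and a label $y$. These are uniform and independent. Every classifier then has error rate $\frac12$, and $\mathbf{var}[\mathtt{gen}_1]=1/(4n)$. Write $w=yx$.

The base learner discards repeated examples from its bag. Almost surely this leaves exactly the examples indexed by $J$. It then computes

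$$
Y=\frac{\theta\sum_{i\in J}w_i}{\sqrt{(1-q)|J|}},\qquad \zeta=2\Big(\sum_{i\in J}\xi_i \bmod 1\Big)-1,
$$

with $Y=0$ if the bag is empty. At a test point it predicts $\operatorname{sgn}(f(Y,x)-\zeta)$, where

$$
f(Y,x)=\frac1d\sum_{j=1}^dx_j\sin Y_j\prod_{l\ne j}\frac{e^{-2\theta^2}-\cos2Y_l}{2}\in[-1,1].
$$

The number $\zeta$ plays the role of a random seed.

At this scale bagging acts as Gaussian smoothing, as in the analysis of Bühlmann and Yu [6]. We chose $f$ so that smoothing leaves a simple function. For $Z$ standard normal in $\mathbb R^d$ and $s_j=\sin\mu_j$,

$$
g_\infty(\mu,x):=\mathbb Ef(\mu+\theta Z,x)=\kappa\sum_jx_js_j\prod_{l\ne j}s_l^2,\qquad\kappa=\frac{e^{-\theta^2/2-2\theta^2(d-1)}}d .
$$

When no $s_j$ vanishes, the sign of $g_\infty$ is that of $\sum_jx_j/s_j$. Near a zero of $s_j$, a large ensemble therefore predicts $x_j\operatorname{sgn}s_j$, and removing one fold can reverse this prediction. Each of the $d$ coordinates supplies its own family of such zeros.

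**Lemma 4.** *Let $\mu(S)=\sqrt{\lambda_0/N}\sum_{i\in S}w_i$. For each $x$, we have $g(S,x)-g_\infty(\mu(S),x)\to0$ in probability as $n\to\infty$.*

*Proof.* Consider two distinct nonempty index sets. Their values of $\zeta$ are independent, uniform on $[-1,1)$, and independent of the $w_i$. Hence the two values of $\operatorname{sgn}(f-\zeta)-f$ have mean zero and are uncorrelated. With $J'$ an independent copy of $J$, this gives

$$
\mathbb E\big(g(S,x)-\mathbb E[f(Y,x)\mid S]\big)^2\le4\Pr[J=J'\text{, or one of them is empty}].
$$

The right side tends to zero, because $J$ is uniform given its size and $|J|/N\to q$.

Given $S$ and $|J|$, the counts in $J$ of the $2^d$ values of $w$ are multivariate hypergeometric. The frequencies of these values in $S$ tend to $2^{-d}$. By the central limit theorem for the hypergeometric distribution, the conditional law of

$$
\frac1{\sqrt{Nq(1-q)}}\Big(\sum_{i\in J}w_i-\frac{|J|}N\sum_{i\in S}w_i\Big)
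$$

converges weakly, in probability, to the law of $Z$. So the conditional law of $Y-\mu(S)$ converges in the same sense to that of $\theta Z$. The lemma follows because $f$ is bounded and Lipschitz. □

### 5.2 The variance of the estimate

**Lemma 5.** *Let $c_0=1/50$. Suppose that $\omega$ satisfies*

$$
\sqrt{\lambda_0/K}\le\omega\le c_0\nu/d\qquad\text{and}\qquad\omega\sqrt B\,(\nu^2e^{-13})^{d-1}\ge c_0. \tag{8}
$$

*Then $\liminf_{n\to\infty}m\,\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge c\,d\lambda_0/(\nu\omega)$.*

*Proof.* We exhibit a statistic that has small variance and large covariance with $\mathtt{gen}_{\mathtt{cv}}$.

Two facts about normal densities will be used. First, a unimodal density reduced modulo $\tau$ is at most its maximum plus $1/\tau$. So a normal variable of variance at least $\lambda_0$, reduced modulo $\pi$ or $2\pi$, has density at most $0.72/\nu$.

Second, $\mathcal N(0,\lambda_0)$ reduced modulo $2\pi$ has density at least $c/\nu$ on $[0,\nu]$. To see this, sum the translates by $2\pi j$ over $0\le j<\sqrt{\lambda_0}$.

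**The statistic.** Let $\chi$ be the $2\pi$-periodic function that equals $1+\cos(\pi t/\omega)$ for $|t|\le\omega$ and vanishes elsewhere on $[-\pi,\pi]$. Put $\varepsilon=\sqrt{\lambda_0/N}$, and define

$$
\mu^+=\varepsilon\sum_{i\in U}w_i,\qquad\Psi=\sum_{j=1}^d\chi(\mu_j^+).
$$

The coordinates of $\mu^+$ are independent and converge in law to $\mathcal N(0,\lambda_0k/K)$. Hence

$$
\limsup_n\mathbf{var}[\Psi]\le8d\omega/\nu. \tag{9}
$$

**The covariance.** Let $S=U\setminus T_1$, and let $(x,\xi,y)$ be the first example of $T_1$. By symmetry,

$$
\mathbf{cov}(\mathtt{gen}_{\mathtt{cv}},\Psi)=-\tfrac12\,\mathbb E[y\,\varphi_B(g(S,x))\,\Psi].
$$

Put $\mu'=\mu^+-\varepsilon yx$, which does not depend on this example. Since $\chi'$ is Lipschitz,

$$
\mathbb E_y[y\Psi]=\varepsilon\sum_jx_j\chi'(\mu'_j)+O(\varepsilon^2)
$$

for fixed $d$ and $\omega$. The vectors $\mu(S)$ and $\mu'-\mu(S)$ are independent and asymptotically normal, with coordinate variances $\lambda_0$ and $\lambda_0/K$.

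Let $\mu\sim\mathcal N(0,\lambda_0I_d)$ and $X\sim\mathcal N(0,1)$, and define

$$
v(\mu)=\mathbb E_x[x_1\varphi_B(g_\infty(\mu,x))],\qquad H(t)=-\mathbb E\,\chi'\big(t+\sqrt{\lambda_0/K}\,X\big).
$$

Lemma 4 and the symmetry between coordinates give

$$
\lim_n\sqrt N\,\mathbf{cov}(\mathtt{gen}_{\mathtt{cv}},\Psi)=\tfrac12d\sqrt{\lambda_0}\;\mathbb E[v(\mu)H(\mu_1)]. \tag{10}
$$

We show that $v(\mu)H(\mu_1)$ is never negative, and that it is often large when $\mu_1$ lies in $W:=[\omega/3,2\omega/3]+2\pi\mathbb Z$.

**The factor $H$.** The function $-\chi'$ is nonnegative on $[0,\pi]$ and odd about every multiple of $\pi$. For $t\in(0,\pi)$, express $H(t)$ using a Brownian motion started at $t$ and run for time $\lambda_0/K\le\omega^2$. By reflection, the paths that hit $0$ or $\pi$ contribute zero in total. Thus $H\ge0$ on $[0,\pi]$. Since $H$ is odd and $2\pi$-periodic, $H(t)\sin t\ge0$ for all $t$.

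A path started in $[\omega/3,2\omega/3]$ stays in $[\omega/6,5\omega/6]$ with probability at least $c$. On the latter interval $-\chi'\ge\pi/(2\omega)$. So $H\ge c/\omega$ on $W$.

**The factor $v$.** Write $g_\infty(\mu,x)=bx_1+\rho$, where $b=\kappa s_1\prod_{l\ge2}s_l^2$ and $\rho$ collects the other terms. Since $\varphi_B$ is odd,

$$
v(\mu)=\tfrac12\,\mathbb E_x\big[\varphi_B(b+|\rho|)+\varphi_B(b-|\rho|)\big]. \tag{11}
$$

By monotonicity, the bracket either vanishes or has the sign of $s_1=\sin\mu_1$. Hence $v(\mu)H(\mu_1)\ge0$.

The density bound and the inequality $|\sin t|\ge\frac2\pi\operatorname{dist}(t,\pi\mathbb Z)$ give $\Pr[|s_l|\le\nu t]\le3t$. We may therefore assume that $|s_l|\ge\nu u_l/3$ for $l\ge2$, where the $u_l$ are uniform on $[0,1]$ and independent of $\mu_1$.

For $t>0$ we have $\mathbb E\min\{1,t^2/u_l^2\}\le2t$. So $\sum_{l\ge2}u_l^{-2}>100d^2$ has probability at most $\frac15$. Since $\mathbb E\ln(1/u_l)=1$, the event $\prod_{l\ge2}u_l<e^{-4(d-1)}$ has probability at most $\frac14$. Thus, with probability at least $\frac12$ and independently of $\mu_1$,

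$$
\sum_{l\ge2}s_l^{-2}\le\frac{900d^2}{\nu^2}\qquad\text{and}\qquad\prod_{l\ge2}s_l^2\ge\Big(\frac{\nu^2}{9e^8}\Big)^{d-1}. \tag{12}
$$

Suppose that (12) holds and $\mu_1\in W$, so that $\omega/5\le s_1\le\omega$. Then

$$
\mathbb E_x\rho^2=b^2s_1^2\sum_{l\ge2}s_l^{-2}\le900c_0^2b^2\le b^2/2 .
$$

So $|\rho|\le b$ for at least half of all $x$, and (11) gives $v(\mu)\ge\varphi_B(b)/4$. Using $d\le2^{d-1}$, we also have $b\ge\frac\omega9(\nu^2e^{-13})^{d-1}$. By (8) and Lemma 1, $v(\mu)\ge c$.

**Conclusion.** We have $\Pr[\mu_1\in W]\ge c\omega/\nu$. The limit in (10) is therefore at least $cd\sqrt{\lambda_0}/\nu$. By Cauchy–Schwarz and (9),

$$
\liminf_nN\,\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge\frac{(cd\sqrt{\lambda_0}/\nu)^2}{8d\omega/\nu}=\frac{c^2d\lambda_0}{8\nu\omega}.
$$

Since $m\ge N$, the lemma follows. □

*Proof of Theorem 4.* A constant base learner gives $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=1/(4m)$, which suffices when $V\le C$. This covers the case $K<c_0^{-2}$. It also covers $\lambda B<1$, where $q<\frac12$ and $V\le2$.

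Assume then that $c_0^2K\ge1$ and $\lambda B\ge1$. It is enough to choose parameters that satisfy (8) and for which $d\lambda_0/(\nu\omega)\ge cV$.

If $\lambda\ge c_0^2K$, take $\lambda_0=c_0^2K$, $d=1$, and $\omega=c_0$. Then $\nu=1$, condition (8) holds, and $d\lambda_0/(\nu\omega)=c_0K\ge cV$.

Otherwise take $\lambda_0=\lambda$. Then $q\le\nu^2\le2q$, $\nu\sqrt B\ge1$, and $\sqrt{\lambda/K}\le c_0\nu$. There are two cases.

If $\lambda B\le c_0^2K$, take $d=1$ and $\omega=c_0/\sqrt B$. Then (8) holds, and $\lambda/(\nu\omega)\ge c\sqrt{qB}/(1-q)\ge cV$.

If $\lambda B>c_0^2K$, take $\omega=\sqrt{\lambda/K}$ and

$$
d=\min\left\{\Big\lfloor\frac{c_0\nu}\omega\Big\rfloor,\ 1+\Big\lfloor\frac{\ln_+(\lambda B/K)}{26\ln(e/q)}\Big\rfloor\right\}\ge1 .
$$

We have $(e^{13}/\nu^2)^{2(d-1)}\le(e/q)^{26(d-1)}\le\max\{1,\lambda B/K\}$, so (8) holds. If the first entry attains the minimum, then $d\lambda/(\nu\omega)\ge c_0K/2$. If the second does, then $d\lambda/(\nu\omega)\ge cd\sqrt{k/(1-q)}$, which is at least a constant times the middle term of (1). □

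## 6 Discussion of the variance bound

### 6.1 Variance reduction under label noise

Suppose that labels are flipped independently with a fixed probability $\delta\in(0,\frac12]$, as in the noisy setting of [10]. Then $\mathbf{var}[\mathtt{gen}_1]\ge\delta(1-\delta)/n$. The distribution of Section 5 belongs to this setting for every $\delta$. For large $n$, the worst-case value of $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]/\mathbf{var}[\mathtt{gen}_1]$ is therefore $\Theta((1+V)/k)$, with constants that depend only on $\delta$. For the bootstrap this reads as follows.

| Number of bags | Worst-case variance ratio |
|---|---|
| $B\le k$ | $\Theta(\sqrt B/k)$ |
| $k\le B\le ke^{\sqrt k}$ | $\Theta(\ln(eB/k)/\sqrt k)$ |
| $B\ge ke^{\sqrt k}$ | $\Theta(1)$ |

Thus the ratio $O(1/k)$ of [10] extends to all bootstrap ensembles exactly when $B=O(1)$. Their ratio $O(1/\sqrt k)$ extends exactly when $B=O(k)$.

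The bag size matters at both extremes. If $q=N^{-\alpha}$ and $B\le N^\beta$ for fixed $\alpha\in(0,1)$ and $\beta>0$, Theorem 3 gives the ratio $O(1/\sqrt k)$ for every base learner, with a constant depending on $\alpha,\beta,\delta$. At the other extreme, for fixed $B$ and $q\ge\frac12$, the worst-case ratio for large $n$ has order $\min\{1,1/((1-q)k)\}$. A guaranteed gain of more than a constant factor then requires each bag to omit much more than one fold's worth of examples.

### 6.2 Comparison with stability bounds

The middle term of (1) cannot be obtained by inserting a better stability estimate into the bound of [11]. Fix $B$ and $q$ with $\sqrt{qB}/(1-q)$ above a large constant. Apply Theorem 4 with a number of folds $k'$ so large that $V$ equals its first term. By Remark 1 and the covariance bound of [11], the resulting ensemble has loss stability, and hence mean-square stability, at least

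$$
\frac{c\sqrt{qB}}{(1-q)N}
$$

for all large $N$ divisible by $k'-1$.

Stability depends on the training size but not on the number of folds. If the same ensemble is cross-validated with fewer folds, that bound can still give nothing better than the first term of (1). For the bootstrap with $B$ of order $k^2$, it gives a constant ratio, whereas Theorem 3 gives $O(\ln k/\sqrt k)$.

## 7 Conclusions and open problems

We have determined, up to absolute constants and for large folds, the worst-case variance of cross-validation for bagged binary votes. Bagging does guarantee variance reduction for arbitrary base learners, and (1) describes how that guarantee degrades as the ensemble grows and the bags become fuller.

Our constants are not optimized, and they are too large to give numerical guidance at $k=10$. The lower bound takes $n$ large after $k$, $B$, and $q$ are fixed. It does not cover leave-one-out cross-validation or bags of size $o(N)$, although the upper bound does. We also do not know the analogue of the middle term for plurality votes over many classes. Finally, our base learner is artificial, and it would be interesting to know whether bagged decision trees can exceed order $\sqrt k/m$.

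## Appendix: Proof of Theorem 1

The theorem is due to [14]. We claim no novelty for the argument below, which reconstructs the approach we attribute to that work.

After adding a small positive constant, we may assume that $P$ has no zeros on the cube. Let $\mathcal V_j=\{\sqrt{|P|}\,h:\deg h\le j\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\ominus\mathcal V_{j-1}$, which has rank $\binom Kj$. Put $M=\sum_j(j-K/2)\Pi_j$.

For a matrix $A$ indexed by the cube, write $\|A\|^2=2^{-K}\sum_{\sigma,\tau}A_{\sigma\tau}^2$. Let $m_t$ be the part of $\|M\|^2=K/4$ that comes from pairs at Hamming distance $t$.

Let $X_i$ be multiplication by $\sigma_i$. It is symmetric and maps $\mathcal V_j$ into $\mathcal V_{j+1}$, so $\Pi_jX_i\Pi_l=0$ for $|j-l|>1$. With the unitary $Q=\sum_j\mathrm i^j\Pi_j$, it follows that

$$
2\mathrm i\,(MX_i-X_iM)=QX_iQ^*-Q^*X_iQ.
$$

So the commutator, whose entries are $M_{\sigma\tau}(\tau_i-\sigma_i)$, has operator norm at most $1$. Consequently $|M_{\sigma\tau}|\le\frac12$ for $\sigma\ne\tau$. Summing the squared norms of the commutators over $i$ gives $\sum_tt\,m_t\le K/4=\sum_tm_t$. Hence $\sum_{t\ge2}m_t\le m_0$, and $m_1\ge K/4-2m_0$.

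Let $D$ be multiplication by $\operatorname{sgn}(P)\prod_i\sigma_i$. Parity is orthogonal to polynomials of degree less than $K$, so $\Pi_jD\Pi_l=0$ when $j+l<K-d$. The weights $\|\Pi_jD\Pi_l\|^2$ form a distribution on pairs $(j,l)$ with $\mathrm{Bin}(K,\frac12)$ marginals. Under this distribution, $\alpha=j-K/2$ and $\beta=K/2-l$ have the same law, and $\beta-\alpha\le d$. Therefore

$$
\begin{aligned}
\|MD+DM\|^2&=\mathbb E(\alpha-\beta)^2\le2\,\mathbb E\big|\alpha|\alpha|-\beta|\beta|\big|=4\,\mathbb E\big(\beta|\beta|-\alpha|\alpha|\big)_+\\
&\le4d\,\mathbb E(|\alpha|+|\beta|)\le4d\sqrt K .
\end{aligned}
$$

Let $m_1'$ be the part of $m_1$ from edges where $\operatorname{sgn}P$ changes. On these edges and on the diagonal, the entries of $MD+DM$ are $\pm2M_{\sigma\tau}$. So $m_0+m_1'\le d\sqrt K$. The other edges contribute at most $(K-\operatorname{Inf}(\operatorname{sgn}P))/4$ to $m_1$. Comparing with the lower bound on $m_1$ gives $\operatorname{Inf}(\operatorname{sgn}P)\le8m_0+4m_1'\le8d\sqrt K$. □
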